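\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BD}{\mathbb{D}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\Proof}{\emph{\textbf{Proof:}} }
\newcommand{\EndProof}{\hfill$\square$\medskip}

\begin{document}

\title{Deadbeat Robust Model Predictive Control:\\ A Short Proof of a Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

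\begin{abstract}
Deadbeat Robust Model Predictive Control (DRMPC) is a method of Schildbach for linear systems with convex constraints and additive disturbances from a polytope. Its main theorem asserts input-to-state stability (ISS) on the entire feasible set. This paper gives a short, self-contained proof for both the online and the offline version. The proof takes one convex combination of two feasible solutions and one induction over time. It uses neither an ISS Lyapunov theorem nor continuity of the value function away from the origin, and the cost need not be convex. The theorem is false as originally printed, so it is proved in a corrected form. The constraint tightening must also cover the terminal input and the zero disturbance response. Moreover, three regularity conditions are added: the stage cost is uniformly continuous on bounded sets, the feasible predictions are bounded, and the value function is continuous at the origin. All three hold for continuous costs and polytopic constraints. Small counterexamples show that none of these amendments can simply be dropped.
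\end{abstract}

\section{Introduction}

A robust Model Predictive Control (MPC) scheme is expected to provide two guarantees. Its optimization problem should stay feasible under all admissible disturbances, and the closed loop should be input-to-state stable (ISS). The first usually follows by shifting the previous solution. The second takes more work, because the effect of a disturbance on the optimal cost has to be estimated and then accumulated over time.

Deadbeat Robust MPC (DRMPC) \cite{Sch23} reserves enough margin in the constraints to cancel every disturbance within finitely many steps. Hence the origin can serve as its terminal set. The cancelling inputs are either optimized at run time (Online DRMPC) or fixed in advance (Offline DRMPC). The main results of \cite{Sch23} are recursive feasibility (Theorem 8 there) and, building on it, ISS on the feasible set (Theorem 15 there). Their proof is the subject of this paper.

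\subsection*{Literature Review}

The stability proof in \cite{Sch23} treats the optimal value function as an ISS Lyapunov function and then invokes the theorem of Jiang and Wang \cite{JW01}. Two properties of the value function are asserted without derivation: an upper bound in terms of the state, and continuity with respect to the disturbance. Both can fail under the stated assumptions. The argument is repeated for linear deadbeat gains in \cite{SA25}, and it is referred to in \cite{Sch25}.

The shift argument for tightened constraints is classical \cite{CRZ01,RH06}, and vertex-based disturbance responses also appear in \cite{MKC16}. For related schemes, the effect of a disturbance on the cost has been bounded using the piecewise quadratic structure of the value function \cite{GKM06}, or using uniform continuity of the cost along a shifted solution \cite{Limon09}.

The closest earlier work is by Goulart and Kerrigan \cite{GK08}, who obtain ISS from the convexity of the value function. The idea of regarding a small disturbance as a fraction of an admissible one is taken from there. The same device shows that convex functions on polytopes are upper semicontinuous \cite{GKR68}. Here it is applied to the feasible solutions, so the value function need not be convex.

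Finally, the passage from a Lyapunov inequality to ISS is normally delegated to \cite{JW01}, or to a version for discontinuous systems such as \cite{GW14}. These proofs obtain the decay estimate from a separate comparison lemma.

\subsection*{Contributions}

The main contribution is a complete proof of ISS for DRMPC in three elementary steps (Section \ref{Sec:Guarantees}). First, the predictions are written as sequences, so that the candidate solution of \cite{Sch23} is verified by a single set inclusion. Second, one convex combination bounds the cost of a disturbance. This replaces the continuity analysis of the value function. Third, one induction yields explicit ISS bounds. It uses the customary distinction between large and small states \cite{JW01}, but with a threshold that depends on the final time. This removes the comparison lemma.

The statements of \cite{Sch23} cannot be proved literally, because they admit counterexamples (Section \ref{Sec:Examples}). Two corrections of the constraints are therefore made (Remark \ref{Rem:Corrections}). In addition, the cost is assumed uniformly continuous on bounded sets, the feasible predictions bounded, and the value function continuous at the origin (Assumption \ref{Ass:Reg}). The last three conditions serve only to derive the estimates that \cite{Sch23} takes for granted. Wherever those estimates hold, the conditions can be omitted (Remark \ref{Rem:Scope}).

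The conclusion is the original one: ISS on the whole feasible set, for both versions of DRMPC. No set is required to have an interior, and the assumed upper bound on the stage cost is no longer needed.

\section{Background and Terminology}

\subsection{Basic Terminology and Notation}

The symbol $\|\cdot\|$ stands for a norm, and $\oplus$ and $\ominus$ for the Minkowski sum and the Pontryagin difference. A \textbf{K-function} on $[0,\infty)$ is continuous, strictly increasing, and zero at zero. An unbounded K-function is a \textbf{K$_\infty$-function}. A \textbf{KL-function} $\beta(s,k)$ is a K-function of $s$ and decreases to zero in $k$.

Every non-decreasing $f:[0,\infty)\to[0,\infty)$ with $f(s)\to0$ for $s\to0$ lies below a K$_\infty$-function, namely
\begin{equation}\label{Equ:Majorant}
  s\mapsto s+\int_1^2 f(\tau s)\,\mathrm{d}\tau\;.
\end{equation}
For $s>0$ the integral equals $s^{-1}\int_s^{2s}f$, which shows its continuity.

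\subsection{Control System}

The plant is
\begin{equation}\label{Equ:System}
  x_{k+1}=Ax_k+Bu_k+d_k\;,\qquad d_k\in\BD\;,
\end{equation}
with measured state $x_k\in\BR^n$ and input $u_k\in\BR^m$. The constraints are $(x_k,u_k)\in\BY:=\BX\times\BU$. The following is assumed throughout, as in \cite{Sch23}.

\begin{assumption}[system and constraints]\label{Ass:System}
(a) The pair $(A,B)$ is controllable. (b) $\BX$ and $\BU$ are convex sets with $0\in\BY$. (c) $\BD$ is a polytope with vertices $d^{(1)},\dots,d^{(p)}$ and $0\in\BD$.
\end{assumption}

\subsection{Plans and Deadbeat Responses}

Let $\CT_L(x)$ be the set of all sequences $y=(y_0,y_1,\dots)$ of state-input pairs $y_j=(\xi_j,\nu_j)$ such that
\begin{equation*}
  \xi_0=x\;,\quad \xi_{j+1}=A\xi_j+B\nu_j\;,\quad y_j=0\ \text{ for } j\geq L\;.
\end{equation*}
Fix a deadbeat horizon $M$ and a prediction horizon $N$ with $n\leq M\leq N$.

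\begin{definition}[plan, deadbeat response]
An element of $\CT_N(x)$ is a \textbf{plan} from $x$. An element of $\CT_M(d)$ is a \textbf{deadbeat response} to $d$.
\end{definition}

Plans are regarded as vectors in $\BR^{N(n+m)}$. Let $S$ be the shift, $(Sy)_j=y_{j+1}$. By linearity, $y\in\CT_N(x)$ and $\rho\in\CT_M(d)$ imply
\begin{equation}\label{Equ:Superposition}
  Sy+\rho\in\CT_N(Ax+B\nu_0+d)\;.
\end{equation}

\section{Deadbeat Robust MPC}

\subsection{Constraint Tightening}

Let $r=(r^{(1)},\dots,r^{(p)})$ consist of one response $r^{(i)}\in\CT_M(d^{(i)})$ for each vertex, and put
\begin{equation*}
  \CR_j:=\operatorname{conv}\bigl(0,r^{(1)}_j,\dots,r^{(p)}_j\bigr)\;.
\end{equation*}
A plan $y$ has to leave room for the responses to all earlier disturbances:
\begin{equation}\label{Equ:Tightening}
  y_j\oplus\CR_0\oplus\dots\oplus\CR_{j-1}\subseteq\BY\qquad\forall\; j\geq0\;.
\end{equation}
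For $j=0$ this means $y_0\in\BY$. All conditions with $j\geq N$ coincide, since then $y_j=0$ and $\CR_j=\{0\}$.

Let $\mathbb{Z}_j$ and $\mathbb{W}_j$ be the state and input projections of $\CR_j$. As $\BY$ is a product, \eqref{Equ:Tightening} is equivalent to
\begin{align*}
  \xi_j&\in\BX\ominus\mathbb{Z}_0\ominus\dots\ominus\mathbb{Z}_{j-1}\;,\\
  \nu_j&\in\BU\ominus\mathbb{W}_0\ominus\dots\ominus\mathbb{W}_{j-1}\;.
\end{align*}
These are the constraints in \cite[(17)--(19)]{Sch23}. The `max' in the index limits there is read as `min', in line with \cite[(11), (14)]{Sch23}.

\begin{remark}[two corrections]\label{Rem:Corrections}
(a) Condition \eqref{Equ:Tightening} includes the input constraint for $j=N$, that is, $\mathbb{W}_0\oplus\dots\oplus\mathbb{W}_{M-1}\subseteq\BU$. It is absent from \cite{Sch23}, although the candidate solution there relies on it. (b) The origin is included in each $\CR_j$ for both versions of DRMPC. In \cite{Sch23} this is done for the offline version and presented as a restatement of the online constraints (15f--i). Read literally, the latter are weaker. Recursive feasibility fails without either correction (Example \ref{Exa:Feasibility}).
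\end{remark}

\subsection{DRMPC Optimization Problem}

For a stage cost $\ell:\BY\to[0,\infty)$, the DRMPC problem at the state $x$ is
\begin{subequations}\label{Equ:Problem}
\begin{align}
  \min\enspace&J(y):=\sum_{j=0}^{N-1}\ell(y_j)\\
  \text{s.t.}\enspace&y\in\CT_N(x)\;,\quad r^{(i)}\in\CT_M(d^{(i)})\;\;\forall\; i\;,\quad\eqref{Equ:Tightening}\;.
\end{align}
\end{subequations}
The responses $r$ are decision variables in Online DRMPC and constants in Offline DRMPC. Everything below applies to both.

The \emph{feasible set} $\CX_N$ consists of the states $x$ that admit a feasible pair $(y,r)$. It is assumed to be non-empty and, as in \cite{Sch23}, the minimum is assumed to be attained. The optimal value is $V(x)$, and the control law $\kappa_N(x)$ is the input $\nu_0$ of any minimizer.

Set $r^{(0)}:=0$. Since $\BY$ is convex, \eqref{Equ:Tightening} says that
\begin{equation*}
  y_j+\sum_{l<j}r_l^{(i_l)}\in\BY\qquad\forall\; j\geq0\;,\enspace i_l\in\{0,\dots,p\}\;.
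\end{equation*}
Hence \emph{the feasible triples $(x,y,r)$ form a convex set}. It is a polyhedron if $\BX$ and $\BU$ are polyhedra.

\section{System-theoretic Guarantees}\label{Sec:Guarantees}

\subsection{Recursive Feasibility}

\begin{theorem}[recursive feasibility]\label{The:Feasibility}
Let $(y,r)$ be feasible for \eqref{Equ:Problem} at $x$, and let $\bar{x}=Ax+B\nu_0$. Then $(Sy,r)$ is feasible at $\bar{x}$, and $\bar{x}\oplus\BD\subseteq\CX_N$. In particular, a closed-loop trajectory starting in $\CX_N$ remains there and satisfies the constraints.
\end{theorem}

\Proof Let $\rho$ be a convex combination of $0,r^{(1)},\dots,r^{(p)}$. Then $\rho_j\in\CR_j$, so for all $j\geq0$
\begin{multline*}
  (Sy+\rho)_j\oplus\CR_0\oplus\dots\oplus\CR_{j-1}\\
  \subseteq y_{j+1}\oplus\CR_0\oplus\dots\oplus\CR_j\subseteq\BY\;.
\end{multline*}
Every $d\in\BD$ has a response $\rho$ of this form, and $\rho=0$ is one for $d=0$. By \eqref{Equ:Superposition}, $(Sy+\rho,r)$ is feasible at $\bar{x}+d$.\EndProof

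\subsection{Input-to-State Stability}

\begin{assumption}[stage cost]\label{Ass:Cost}
It holds that $\ell(0,0)=0$, and $\ell(x,u)\geq\varepsilon(\|x\|)$ on $\BY$ for some K$_\infty$-function $\varepsilon$.
\end{assumption}

This is weaker than \cite[Assumption 11]{Sch23}, which also bounds $\ell(x,u)$ from above by a K$_\infty$-function of $\|x\|$. That bound forces $\ell(0,u)=0$, and so it excludes the usual quadratic input penalty.

Theorem \ref{The:Feasibility} now has two consequences. Since $S^Ny=0$, the zero plan is feasible at the origin, and $V(0)=0$. Since $J(Sy)=J(y)-\ell(y_0)$,
\begin{equation}\label{Equ:Nominal}
  V\bigl(Ax+B\kappa_N(x)\bigr)\leq V(x)-\varepsilon(\|x\|)\qquad\forall\; x\in\CX_N\;.
\end{equation}

\begin{definition}[input-to-state stability]
The closed loop is \textbf{ISS} on $\CX_N$ if, for some KL-function $\beta$ and some K-function $\gamma$, all trajectories with $x_0\in\CX_N$ obey
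\begin{equation*}
  \|x_k\|\leq\beta(\|x_0\|,k)+\gamma\bigl(\max_{j<k}\|d_j\|\bigr)\qquad\forall\; k\geq0\;.
\end{equation*}
The empty maximum is zero.
\end{definition}

\begin{assumption}[regularity]\label{Ass:Reg}
(a) $\ell$ is uniformly continuous on bounded subsets of $\BY$. (b) The feasible plans, taken over all $x\in\CX_N$, form a bounded set. (c) $V$ is continuous at the origin, relative to $\CX_N$.
\end{assumption}

Part (c) is a form of the weak controllability assumption in \cite{RMD}. It is often automatic, see Corollary \ref{Cor:Compact}. By (a) and (b), $J$ is uniformly continuous, and hence bounded, on the feasible plans. By \eqref{Equ:Majorant}, its modulus of continuity there lies below a K$_\infty$-function $\omega$.

\begin{lemma}[interpolation]\label{Lem:Interpolation}
Let Assumption \ref{Ass:Reg}(a,b) hold, and let $\BP\ni0$ be a polytope. There is a K$_\infty$-function $\sigma$ such that
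\begin{equation*}
  V(x+e)\leq V(x)+\sigma(\|e\|)
\end{equation*}
whenever $x\oplus\BP\subseteq\CX_N$ and $e\in\BP$.
\end{lemma}

\Proof Describe $\BP$ by finitely many inequalities $g_i\tp e\leq h_i$, where $h_i\geq0$. Choose $c>0$ such that those with $h_i>0$ hold on the closed ball of radius $c$. For $0\neq e\in\BP$, put $t=\min\{1,\|e\|/c\}$. Then $e/t\in\BP$: either $t=1$, or $\|e/t\|=c$ and the inequalities with $h_i=0$ are unaffected by scaling.

Take an optimal pair $(y,r)$ at $x$ and any feasible pair $(y',r')$ at $x+e/t$. By convexity,
\begin{equation*}
  (1-t)\,(y,r)+t\,(y',r')
\end{equation*}
is feasible at $x+e$. Its plan is within $t\Delta\leq\Delta\|e\|/c$ of $y$, where $\Delta>0$ bounds the diameter of the set of feasible plans. So $\sigma(s)=\omega(\Delta s/c)$ has the required property.\EndProof

\begin{theorem}[input-to-state stability]\label{The:ISS}
Under Assumptions \ref{Ass:System}, \ref{Ass:Cost}, and \ref{Ass:Reg}, system \eqref{Equ:System} with the control law $\kappa_N$ of \eqref{Equ:Problem} is ISS on $\CX_N$.
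\end{theorem}

\Proof The function $s\mapsto\sup\{V(x):x\in\CX_N,\,\|x\|\leq s\}$ is finite, and it tends to zero for $s\to0$ by Assumption \ref{Ass:Reg}(c). So \eqref{Equ:Majorant} provides a K$_\infty$-function $\alpha$ with
\begin{equation}\label{Equ:Bounds}
  \varepsilon(\|x\|)\leq V(x)\leq\alpha(\|x\|)\qquad\forall\; x\in\CX_N\;.
\end{equation}
By Theorem \ref{The:Feasibility}, Lemma \ref{Lem:Interpolation} applies with $\BP=\BD$ at the point $Ax_j+B\kappa_N(x_j)$. Together with \eqref{Equ:Nominal}, it gives
\begin{equation}\label{Equ:Decrease}
  V(x_{j+1})\leq V(x_j)-\varepsilon(\|x_j\|)+\sigma(\|d_j\|)\;.
\end{equation}

Fix $k\geq0$, let $\psi(s)=s+\alpha(\varepsilon^{-1}(s))$, and put
\begin{equation*}
  a=\sigma\bigl(\max_{j<k}\|d_j\|\bigr)\;,\qquad b=\frac{\alpha(\|x_0\|)}{k+1}\;.
\end{equation*}
Consider a step $j<k$. If $\varepsilon(\|x_j\|)\geq a+b$, then \eqref{Equ:Decrease} shows that $V$ drops by at least $b$. Otherwise, $V(x_{j+1})\leq\alpha(\|x_j\|)+a\leq\psi(a+b)$. In both cases,
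\begin{equation*}
  V(x_{j+1})\leq\max\bigl\{V(x_j)-b,\;\psi(a+b)\bigr\}\;.
\end{equation*}
Starting from $V(x_0)\leq(k+1)b$, induction over $j$ yields
\begin{equation*}
  V(x_k)\leq\max\{b,\;\psi(a+b)\}=\psi(a+b)\;.
\end{equation*}
With $\varphi=\varepsilon^{-1}\circ\psi$, it follows that $\|x_k\|\leq\varphi(a+b)\leq\varphi(2b)+\varphi(2a)$. This is the claim, with
\begin{equation*}
  \beta(s,k)=\varphi\Bigl(\frac{2\alpha(s)}{k+1}\Bigr)\;,\qquad\gamma(s)=\varphi\bigl(2\sigma(s)\bigr)\;.
\end{equation*}
\EndProof

\subsection{Scope of the Assumptions}

The proof is complete at this point. It remains to see which problems it covers.

\begin{corollary}[compact constraints]\label{Cor:Compact}
Let Assumptions \ref{Ass:System} and \ref{Ass:Cost} hold, with $\ell$ continuous and $\BX$, $\BU$ compact. Suppose that $\BX$ and $\BU$ are polytopes, or that the origin is an interior point of $\BD$. Then the minimum in \eqref{Equ:Problem} is attained, Assumption \ref{Ass:Reg} holds, and the closed loop is ISS on $\CX_N$.
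\end{corollary}

\Proof By \eqref{Equ:Tightening}, all $y_j$ and $r^{(i)}_j$ lie in $\BY$. So the feasible triples form a compact set, which gives attainment and parts (a,b). For (c), apply Lemma \ref{Lem:Interpolation} at $x=0$. In the first case take $\BP=\CX_N$, which is the projection of a polytope. In the second case take $\BP=\BD$, which lies in $\CX_N$ by Theorem \ref{The:Feasibility} for the zero plan.\EndProof

\begin{remark}[the original estimates]\label{Rem:Scope}
Assumption \ref{Ass:Reg} enters only through \eqref{Equ:Bounds} and \eqref{Equ:Decrease}. These inequalities express that $V$ is an ISS Lyapunov function, which is what \cite{Sch23} asserts. If they are granted, the second paragraph of the proof of Theorem \ref{The:ISS} gives ISS without any boundedness or continuity.
\end{remark}

\begin{remark}[unbounded polyhedra]
Let $\BX$, $\BU$ be polyhedra and $\ell(x,u)=x\tp Qx+u\tp Ru$ with $Q\succ0$, $R\succeq0$. In this standard case boundedness is unnecessary. Hoffman's bound \cite{Hof52} states that the distance of a point from a non-empty polyhedron $\{v:Gv\leq h\}$ is at most a constant, depending only on $G$, times its constraint violation. The state enters \eqref{Equ:Problem} only through the right-hand side, and $\sqrt{J}$ is a seminorm. Hence $W=\sqrt{V}$ has a Lipschitz constant $L$ on $\CX_N$, and $W(x)\leq L\|x\|$. Choose $0<\mu<L$ with $\ell(x,u)\geq\mu^2\|x\|^2$. Then $W(x)\geq\mu\|x\|$, and \eqref{Equ:Nominal} gives
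\begin{equation*}
  W(x_{k+1})\leq\sqrt{1-\mu^2/L^2}\;W(x_k)+L\|d_k\|\;.
\end{equation*}
ISS follows by summing a geometric series.
\end{remark}

\section{Counterexamples}\label{Sec:Examples}

All examples satisfy Assumptions 1, 2, and 11 of \cite{Sch23}. The norm is Euclidean, and $\ell(x,u)=\|x\|$ unless stated otherwise.

\subsection{Constraint Tightening}

\begin{example}[loss of feasibility]\label{Exa:Feasibility}
Let $n=m=1$, $B=1$, $\BX=[-10,10]$, and $N=2$.

(a) Omit the input constraint for $j\geq N$. Take $A=1$, $\BU=[-1,3]$, $\BD=[-2,2]$, and $M=1$. Then $\mathbb{W}_0=[-2,2]$, which forces $\nu_1=1$ and thus $\nu_0=-1-x$. So the origin is feasible, but no positive state is. Yet $x_0=0$ and $d_0=2$ lead to $x_1=1$.

(b) Keep that constraint, but omit the origin from the sets $\CR_j$ and impose $y_j\in\BY$ instead, as in \cite[(15f--i)]{Sch23}. Take $A=1/2$, $\BU=\BD=[0,1]$, and $M=2$. For each vertex $d\in\{0,1\}$, use the deadbeat inputs $1$ and $-1/2-d/4$. The input constraints for the zero plan then read $0\in\BU$, $1\in\BU$, and $1/2-d/4\in\BU$. They hold, as do the state constraints, so $x_0=0$ is feasible. The disturbance $d_0=1$ leads to a positive state, from which no inputs in $\BU$ reach the origin.
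\end{example}

\subsection{Regularity}

The remaining examples use the corrected problem \eqref{Equ:Problem}. Each violates exactly one part of Assumption \ref{Ass:Reg}, and each attains its minima. Whenever $\BD=\{0\}$, the zero response is used.

\begin{example}[discontinuous cost]
Let $A=0$, $B=1$, $\BX=\BU=[-2,2]$, $\BD=[-1/2,1/2]$, $M=1$, and $N=2$. Put $\ell(x,u)=|x|$ if $x=1$ or $u=1$, and $\ell(x,u)=3|x|$ otherwise. The problem is to minimize $\ell(x,\nu_0)+\ell(\nu_0,0)$ over $|\nu_0|\leq3/2$. In particular, $V(x)\leq3|x|$.

For $x>1$, the input $\nu_0=1$ costs $x+1$, and every other input costs at least $3x$. A constant disturbance $\delta\in(0,1/2]$ therefore holds the state at $1+\delta$ forever. ISS would imply $\gamma(\delta)\geq1$ for all these $\delta$, which is impossible.
\end{example}

\begin{example}[unbounded plans]
Let $A=\operatorname{diag}(1,0)$, $B=I$, $\BX=\BR^2$, $\BD=\{0\}$, $M=N=2$, and
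\begin{equation*}
  \BU=\bigl\{(a,h):|a|<1\,,\;h\geq a^2/(1-a^2)\bigr\}\;.
\end{equation*}
This set is closed and convex. The terminal constraint makes the second component of $\nu_1$ vanish, so $\nu_1=0$. Hence $\nu_0$ must cancel the first component $a$ of the state, and $V(x)=\|x\|+a^2/(1-a^2)$.

From $x_0=(a,0)$ the closed loop moves to $x_1=(0,a^2/(1-a^2))$. Letting $a\to1$ contradicts $\|x_1\|\leq\beta(1,1)$.
\end{example}

\begin{example}[discontinuity at the origin]
Let $A=\operatorname{diag}(-1,1,0)$, $B=I$, $\BX=[-2,2]^3$, $\BD=\{0\}$, $M=N=3$, and
\begin{equation*}
  \BU=\bigl\{(a,b,h)\in[0,1]^3:a^2\leq bh\bigr\}\;.
\end{equation*}
This is a second-order cone intersected with a cube. For $0<s\leq1$, the state $x_0=(s,-s^2,0)$ is feasible, with the inputs $(s,s^2,1)$, $0$, $0$. For any feasible inputs $\nu_j=(a_j,b_j,h_j)$, the terminal constraint reads
\begin{equation*}
  a_0-a_1+a_2=s\;,\qquad b_0+b_1+b_2=s^2\;,\qquad h_2=0\;.
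\end{equation*}
Thus $a_2=0$, $a_0\geq s$, and $b_0\leq s^2$. Now $a_0^2\leq b_0h_0$ forces $h_0=1$. So $\|x_1\|\geq1$ however small $s$ is, and the origin is unstable even without disturbances.
\end{example}

\section{Conclusion}

The guarantees of DRMPC have been derived from two properties of its feasible solutions: they can be shifted, and they can be averaged. Shifting gives recursive feasibility and the nominal cost decrease. Averaging bounds the cost of a disturbance. A single induction then turns these estimates into explicit ISS bounds.

The result requires the corrected tightening \eqref{Equ:Tightening} and regularity conditions that are missing from the original statement. For continuous costs and polytopic constraints the regularity is automatic. In that case the guarantees of \cite{Sch23} hold for both Online and Offline DRMPC once the tightening is corrected.

\end{document}
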